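# The Upcrossings Index of Linear Processes with Innovations in the Gumbel Domain

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study high level exceedances and upcrossings of linear processes whose coefficients are $p$-summable for some $p<2$. The innovations are centred, have finite variance and lie in the Gumbel domain of attraction; if some coefficients are negative, their left tail must be of Gumbel type too, or bounded. No density, convexity or subexponentiality is assumed. We prove that the exceedances are close in total variation to a Poisson cluster process, whose clusters occupy only the lags where the largest positive, or the most negative, coefficient is attained. If neither is repeated, the extremal and upcrossings indices equal one. For nonnegative coefficients with a repeated maximum, and innovations unbounded above, we give a formula that each index must satisfy whenever it exists, and we prove converses to the theorem of Davis and Resnick. If the innovations have no exponential moment, the extremal index exists if and only if they are subexponential. If their tail ratio $\bar G(x+1)/\bar G(x)$ converges, the exceedances have a limit with clusters if and only if they are convolution equivalent.

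## 1 Introduction and preliminary results

Consider a stationary sequence $\mathbf X=\{X_t\}$ with marginal distribution $F$, tail $\bar F=1-F$ and right endpoint $x_F$. The level $u$ is exceeded at $t$ if $X_t>u$, and upcrossed at $t$ if $X_t\le u<X_{t+1}$. All levels in this paper are high, that is, $u_n<x_F$ and $u_n\to x_F$. They are normalized for exceedances if $n\bar F(u_n)\to\tau>0$, and for upcrossings if $nP(X_1\le u_n<X_2)\to\nu>0$.

**Definition 1.1 (Leadbetter [14], Ferreira [7])** *$\mathbf X$ has extremal index $\theta$ if levels normalized for exceedances exist for every $\tau$, and $P(\max_{t\le n}X_t\le u_n)\to e^{-\theta\tau}$ for all such levels. It has upcrossings index $\eta$ if levels normalized for upcrossings exist for every $\nu$ and, for all such levels, the probability that $X_1,\dots,X_n$ contain no upcrossing tends to $e^{-\eta\nu}$.*

Inference on $\eta$ rests on a long range condition and a local one. Let $\alpha_{n,l}$ be the largest absolute covariance between the indicators of two events determined by the exceedances of $u_n$ in $\{1,\dots,i\}$ and in $\{i+l,\dots,n\}$, respectively.

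**Definition 1.2 (Hsing *et al.* [12], Ferreira [7])** *Condition $\Delta(\mathbf u)$ holds if $\alpha_{n,l_n}\to0$ for some $l_n=o(n)$. Condition $\widetilde D^{(k)}(\mathbf u)$, $k\ge2$, holds if moreover*
$$nP(\text{an upcrossing at }1,\ \text{none at }3,\dots,k,\ \text{at least one at }k+1,\dots,r_n)\to0$$
*for some $r_n=[n/k_n]$ with $k_n\to\infty$, $k_nl_n/n\to0$ and $k_n\alpha_{n,l_n}\to0$.*

Sebastião *et al.* [19] studied a runs estimator of $\eta$, assuming that the index exists and that $\widetilde D^{(3)}(\mathbf u)$ holds; see also [15]. For their ozone data they could not verify this condition, and appealed to the behaviour of the models usually fitted to such data. Their two test sequences cluster for rather special reasons. One is a moving maximum that gives the same weight to three lags. The other is an autoregression whose innovations have atoms at their endpoints. This suggests asking when an ordinary linear model has an upcrossings index, and when that index is less than one.

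We therefore consider
$$X_t=\sum_{j\in\mathbb Z}c_j\varepsilon_{t-j},\tag{1.1}$$
where the $\varepsilon_t$ are independent copies of a variable $\varepsilon$ with distribution $G$. A sign $s\in\{+,-\}$ is called active if $sc_j>0$ for some $j$. The following hypotheses are in force throughout.

**(H1)** $E\varepsilon=0$, $E\varepsilon^2<\infty$, and $\sum_j|c_j|^p<\infty$ for some $p\in[1,2)$.

**(H2)** There is a nonempty set $\mathcal G$ of active signs such that $s\varepsilon$ is in the Gumbel domain of attraction for $s\in\mathcal G$, and $s\varepsilon$ is bounded above for any other active sign.

For $s\in\mathcal G$, let $T_s$ be the finite set of lags $j$ at which $sc_j$ is largest, and put $T=\bigcup_{s\in\mathcal G}T_s$.

For regularly varying innovations, the extremes of (1.1) were described by Davis and Resnick [5]. In the Gumbel domain the known results concern separate subclasses. Berman [2] treated Gaussian sequences, and Rootzén [18] smooth tails of approximately Weibull form. Klüppelberg and Lindner [13] treated positive coefficients and densities with a convex exponent, under regular variation conditions. Davis and Resnick [6] treated convolution equivalent innovations, and found that the multiplicity of the largest coefficient governs the clustering. These three papers assume summable coefficients. The position of the largest coefficients also matters in the study of exponential tails by Zhang *et al.* [20].

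We cover the whole Gumbel domain by an argument that does not evaluate $\bar F$. In Section 2 we attach each exceedance to one innovation, and in Section 3 we deduce a Poisson cluster approximation and the conditions of Definition 1.2. Section 4 gives conditions for $\theta=\eta=1$; it is enough that each $T_s$ has one element. Sections 5 and 6 treat a repeated maximum, for $\mathcal G=\{+\}$ and $\varepsilon$ unbounded above. We find the only values the indices can take. We then show that convolution equivalence is necessary for a limit with clusters, provided that $G$ has no exponential moment or $\bar G(x+1)/\bar G(x)$ converges. To our knowledge, the general approximation and these converses are new already for finite moving averages. Examples and conclusions are in Sections 7 and 8.

Below, $C$ denotes constants that may change from line to line. We write $\omega(L)$ for quantities that do not depend on $u$ and tend to zero as $L\to\infty$. The symbol $o(\bar F(u))$ refers to $u\uparrow x_F$.

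## 2 The innovation behind an exceedance

Write $\varepsilon_t=G^{\leftarrow}(U_t)$ with independent uniform $U_t$, and put $e_t^+=-\log(1-U_t)$, $e_t^-=-\log U_t$. Each $e_t^s$ is standard exponential, and $s\varepsilon_t=Q_s(e_t^s)$ with $Q_s$ nondecreasing. For $s\in\mathcal G$, the quantile form of the Gumbel condition [10, Chapter 1] says that $a_s(y)=Q_s(y+1)-Q_s(y)$ is eventually positive and
$$\frac{Q_s(y+x)-Q_s(y)}{a_s(y)}\xrightarrow[y\to\infty]{}x\quad\text{locally uniformly in }x.\tag{2.1}$$
Hence $a_s(y+x)/a_s(y)\to1$ locally uniformly. For each $\delta>0$ and all large $y,y'$ it follows that
$$a_s(y')\le2e^{\delta|y-y'|}a_s(y),\qquad a_s(y)\ge e^{-\delta y},\qquad Q_s(y)\le e^{\delta y}.\tag{2.2}$$
We omit the subscript $s$ when it is clear.

For $c_j\ne0$, let $w_j=|c_j|$, let $s_j$ be the sign of $c_j$, and put $E_j=e_{-j}^{s_j}$. Then
$$X:=X_0=\sum_jw_jQ_{s_j}(E_j)$$
is a nondecreasing function of independent standard exponential variables. Define
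$$K=\max_{j\in T}E_j,\qquad J=\{j\notin T:c_j\ne0,\ s_j\in\mathcal G\},\qquad\ell_j=8\log(1/w_j).$$

We shall repeatedly use a comparison rule, which is a change of variables. Suppose that a fixed permutation and translation of finitely many of the exponential coordinates lowers their sum by $A\in\mathbb R$. If it maps an event $Z$ into an event $Z'$, keeping the coordinates nonnegative, then
$$P(Z)\le e^{-A}P(Z').\tag{2.3}$$

The first lemma is the main step. It says that, given an exceedance, no relevant innovation outranks all those in $T$.

**Lemma 2.1** *Let $\mathcal O_L$ be the event that $E_j\ge\max(K,L,\ell_j)$ for some $j\in J$. Then $P(X>u,\mathcal O_L)\le\omega(L)\bar F(u)$ for all $u$.*

**Proof.** Fix $j\in J$ and $i\in T_{s_j}$. Put $r=w_j/w_i<1$ and $(x,y)=(E_i,E_j)$. It is enough to bound the probability of
$$Z_j=\{X>u,\ y\ge\max(x,L,\ell_j)\}.$$
Suppose that the integers $M>A\ge1$ satisfy, for all $y\ge\max(L,\ell_j)$, the inequalities $y\ge M+A$ and
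$$(1-r)[Q(y-A)-Q(y-M)]\ge r[Q(y)-Q(y-A)],\tag{2.4}$$
$$Q(x+M)-Q(x)\ge r[Q(y)-Q(y-M-A)],\qquad y-M\le x\le y.\tag{2.5}$$
On the part of $Z_j$ where $x\le y-M$, replace $(x,y)$ by $(y-A,x)$. On the remaining part, replace it by $(x+M,y-M-A)$. By (2.4) and (2.5), respectively, $Q(E_i)+rQ(E_j)$ does not decrease, so $X$ stays above $u$. Hence (2.3) gives
$$P(Z_j)\le2e^{-A}\bar F(u).\tag{2.6}$$

For fixed $j$ and $A$, take $M>A/(1-r)$. By (2.1), the required inequalities hold when $L$ is large. Thus $\sup_uP(Z_j)/\bar F(u)\to0$ as $L\to\infty$, for each $j$.

For small $w_j$, take instead $A=\lceil2\log(1/w_j)\rceil$ and $M=A+1$. All arguments in (2.4) and (2.5) lie in $[y-2A-1,y+A+1]$, whose left end is at least $4\log(1/w_j)-3$. By (2.2) with $\delta=1/12$, we have $\sup a\le Cw_j^{-1/2}\inf a$ on this interval. Both left sides are at least $(1-r)\inf a$, and both right sides are at most $r(2A+1)\sup a$. So the inequalities hold for all but finitely many $j$, whatever $L$ is, and (2.6) gives $P(Z_j)\le2w_j^2\bar F(u)$. The lemma follows by dominated convergence. $\square$

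We next truncate the series at a place that depends on $K$. For integers $k$, let
$$S_k=\{j:|c_j|\ge e^{-k/8}\},\quad Y_k=\sum_{j\in S_k}c_j\varepsilon_{-j},\quad R_k=X-Y_k,\quad b_k=e^{-(2-p)k/32},$$
and $I_k=[k,k+1)$. From now on $k$ and $L$ are large integers; in particular $T\subset S_k$. By (H1) and (2.2),
$$|S_k|\le Ce^{k/4},\qquad\operatorname{Var}R_k\le Cb_k^4,\qquad b_k=o(a_s(k)),\ s\in\mathcal G.\tag{2.7}$$

Let $\Omega_k$ be the event that every term of $R_k$ is at most $b_k/4$. Then
$$\{K<k+1\}\setminus\mathcal O_L\subset\Omega_k,\qquad k\ge L.\tag{2.8}$$
Indeed, on the left side each $j\in J\setminus S_k$ has $E_j\le\ell_j+1$. By (2.2) with $\delta=1/16$, its term is at most $Cw_j^{1/2}\le Ce^{-k/16}$. Any other term of $R_k$ is at most $Cw_j$, by (H2).

**Lemma 2.2**

**i)** *Every subseries $R$ of $X$ satisfies $P(R\ge0)\ge1/C$. Consequently $P(Y_k>u)\le C\bar F(u)$.*

**ii)** *If the event $Z$ is determined by the $E_j$, $j\in S_k$, then*
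$$P(X>u,\ R_k>b_k,\ \Omega_k,\ Z)\le Cb_k^2\,P(X>u-b_k,\ Z).$$

**Proof.** i) Assume $R\not\equiv0$. The Marcinkiewicz–Zygmund and Jensen inequalities give $E|R|\ge(ER^2)^{1/2}/C$. Since $R$ is centred, $E|R|=2ER^+\le2(ER^2)^{1/2}P(R>0)^{1/2}$. The second assertion follows from the independence of $Y_k$ and $R_k$.

ii) We use a stopping argument of the type in [11]. Let $b=b_k$ and $r\ge b$. Enumerate the terms of $R_k$ and stop when a partial sum first exceeds $r-3b/4$. On $\{R_k>r\}\cap\Omega_k$ we stop at a value not above $r-b/2$, so the remaining terms add up to more than $b/2$. By Chebyshev's inequality and (2.7),
$$P(R_k>r,\Omega_k)\le Cb^2P(\text{we stop}).$$
After stopping, the remaining terms add up to at least $-b/4$ with probability at least $1/2$. So $P(\text{we stop})\le2P(R_k>r-b)$. Now condition on the $E_j$, $j\in S_k$, and take $r=\max(b,u-Y_k)$. $\square$

**Lemma 2.3** *For every $L$, $P(X>u,K<L)=o(\bar F(u))$. Moreover $\bar F(u)\to0$ as $u\uparrow x_F$.*

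**Proof.** Fix $i\in T$, let $Q=Q_{s_i}$, and choose $A$ with $Q(A)>Q(L)$.

If $x_F<\infty$, then by independence $X\le x_F-w_i(Q(A)-Q(L))$ almost surely on $\{K<L\}$. Both assertions follow.

Let $x_F=\infty$, and fix $k\ge L$ with $b_k\le w_i(Q(A)-Q(L))$. On $\{K<L\}\setminus\mathcal O_L$, the sum $Y_k$ is bounded above by a constant. For large $u$, an exceedance on this event therefore forces $R_k>b_k$. Lemma 2.1, (2.8) and Lemma 2.2 give
$$P(X>u,K<L)\le\omega(L)\bar F(u)+Cb_k^2P(X>u-b_k,E_i<L).$$
Raising $E_i$ by $A$ shows that the last probability is at most $e^A\bar F(u)$. Letting $u\to\infty$ and then $k\to\infty$, we obtain $\limsup_uP(K<L\mid X>u)\le\omega(L)$. The left side is nondecreasing in $L$, so it is zero. $\square$

An exceedance can now be replaced by the disjoint events
$$\mathcal A_k=\{K\in I_k,\ E_j<K\text{ for all }j\in J\cap S_k,\ Y_k>u\},$$
of which the $k$th involves only the $E_j$ with $j\in S_k$.

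**Lemma 2.4** *We have*
$$P\Big(\{X>u\}\,\triangle\bigcup_{k\ge L}\mathcal A_k\Big)\le(\omega(L)+o(1))\bar F(u),\qquad P(X=u)=o(\bar F(u)).$$

**Proof.** We first show that
$$\sum_{k\ge L}P(K\in I_k,\ |X-u|\le b_k)\le\omega(L)\bar F(u).\tag{2.9}$$
Fix $i\in T$ and condition on all coordinates but $E_i$. By (2.1) and (2.7), the values of $E_i$ in $I_k$ for which $|X-u|\le b_k$ form a set of Lebesgue measure at most $\omega(k)$, uniformly in the conditioning. If this set is nonempty, then $X>u$ for every value of $E_i$ in $I_{k+2}$. Hence
$$P(E_i\in I_k,|X-u|\le b_k)\le C\omega(k)P(X>u,E_i\in I_{k+2}).$$
Summing over $i$ and $k$ gives (2.9).

Let $\mathcal C_k=\{X>u,K\in I_k\}$, $k\ge L$. By (2.8), $\mathcal A_k\triangle\mathcal C_k$ is covered by
$$\mathcal C_k\cap\mathcal O_L,\quad\{K\in I_k,|X-u|\le b_k\},\quad\{Y_k>u,R_k<-b_k\},\quad\mathcal C_k\cap\Omega_k\cap\{R_k>b_k\}.$$
Summed over $k$, the first two events are controlled by Lemma 2.1 and (2.9). The third has probability at most $Cb_k^2\bar F(u)$, by independence, (2.7) and Lemma 2.2 i). By Lemma 2.2 ii), the fourth has probability at most
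$$Cb_k^2\sum_{i\in T}P(X>u-b_k,E_i\in I_k)\le Cb_k^2\bar F(u),$$
where we raised $E_i$ by one and used (2.3). Since $\sum b_k^2<\infty$, Lemma 2.3 completes the proof of the first assertion.

Lemma 2.3, applied at levels increasing to $u$, gives $P(X\ge u,K<L)=o(P(X\ge u))$. Together with (2.9), this proves the second. $\square$

## 3 Poisson cluster approximation

The *anchor* of time $t$ is $t-j$, where $j\in T$ maximizes $e^{s_j}_{t-j}$. It is almost surely unique. We identify clusters by grouping exceedances that have the same anchor. Let
$$\Gamma_u^s=\{j\in T_s:\ X_j>u\text{ and the anchor of }j\text{ is }0\},\qquad\lambda_u(B)=P(\Gamma_u^s=B).$$
Here and below, $B$ ranges over the nonempty subsets of the sets $T_s$, $s\in\mathcal G$. By stationarity,
$$\sum_B|B|\lambda_u(B)=\bar F(u).\tag{3.1}$$

Take independent Poisson variables $N(y,B)$, $y\in\mathbb Z$, with means $\lambda_u(B)$, and put
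$$\mathcal P_n=\{1,\dots,n\}\cap\bigcup_{N(y,B)\ge1}(y+B),\qquad\mathcal E_n=\{1\le t\le n:X_t>u\}.$$

**Theorem 3.1** *Assume (H1) and (H2). If $u\uparrow x_F$ and $n\to\infty$ with $n\bar F(u)$ bounded, then the total variation distance between the laws of $\mathcal E_n$ and $\mathcal P_n$ tends to zero.*

**Proof.** We use Theorem 2 of Arratia *et al.* [1]. Consider countably many indicators $\chi_\alpha$ with summable means, each independent of the family of those outside a neighbourhood of $\alpha$. Their joint law is within $4(\beta_1+\beta_2)$, in total variation, of that of independent Poisson variables with the same means. Here $\beta_1$ is the sum of $E\chi_\alpha E\chi_{\alpha'}$ over ordered pairs of neighbours, including $\alpha=\alpha'$, and $\beta_2$ is the sum of $E\chi_\alpha\chi_{\alpha'}$ over ordered pairs of distinct neighbours.

Fix $L$, and write $\mathcal A_k(t)$ and $Y_k(t)$ for the objects of Section 2 at time $t$. For $k\ge L$ and $B\subset T_s$, let $\mathcal H(y,k,B)$ be the event that
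$$\{j\in T_s:\ \mathcal A_k(y+j)\text{ occurs and the anchor of }y+j\text{ is }y\}=B.$$
We keep the $n+O(1)$ values of $y$ for which $y+T$ meets $\{1,\dots,n\}$.

This event implies $e_y^s\in I_k$. Since $e_y^+$ and $e_y^-$ cannot both exceed one, distinct events with the same $y$ are disjoint. By Lemma 2.2,
$$P(\mathcal H(y,k,B))\le C\min(\bar F(u),e^{-k}).$$
The event depends only on the innovations with indices in $y+T-S_k$. We call two events neighbours when these index sets meet. Given $y,k,k'$, this happens for at most $Ce^{(k+k')/4}$ values of $y'$. Therefore
$$\beta_1\le Cn\Big(\sum_{k\ge L}e^{k/4}\min(\bar F(u),e^{-k})\Big)^2\le Cn\bar F(u)^{3/2}\to0.$$

For $\beta_2$, consider $\mathcal H(y,k,B)\cap\mathcal H(y',k',B')$ with $y\ne y'$, $B\subset T_s$ and $B'\subset T_{s'}$. By symmetry it suffices to treat the part where $e^{s'}_{y'}>e^s_y$, which requires $k'\ge k$. Choose $t\in y+B$ and put $j=t-y'$.

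If $j\in S_k$ and $s'c_j>0$, this part is empty. Indeed, $j\in T\cup J$, so $\mathcal A_k(t)$ with anchor $y$ forces $e^{s'}_{y'}\le e^s_y$.

In every other case $Y_k(t)$ is a nonincreasing function of $e^{s'}_{y'}$. The probability is then at most
$$P(Y_k(t)>u,\ e^{s'}_{y'}\ge k')\le e^{-k'}P(Y_k>u)\le Ce^{-k'}\bar F(u).$$
Thus
$$\beta_2\le Cn\bar F(u)\sum_{k'\ge k\ge L}e^{(k+k')/4-k'}\le\omega(L).$$

By Lemma 2.4, except with probability $\omega(L)+o(1)$, the set $\mathcal E_n$ is the trace on $\{1,\dots,n\}$ of the union of those $y+B$ for which some $\mathcal H(y,k,B)$ occurs. The same lemma gives
$$\Big|\sum_{k\ge L}P(\mathcal H(0,k,B))-\lambda_u(B)\Big|\le(\omega(L)+o(1))\bar F(u).$$
So we may add the approximating Poisson variables over $k$ and change their means to $\lambda_u(B)$, at a total cost of $\omega(L)+o(1)$. Finally let $L\to\infty$. $\square$

Let $\rho(B)$ be the number of maximal runs of consecutive integers in $B$, and define
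$$\theta(u)=\frac{\sum_B\lambda_u(B)}{\bar F(u)},\qquad\eta(u)=\frac{\sum_B\lambda_u(B)}{\sum_B\rho(B)\lambda_u(B)},\qquad\pi_u(l)=\frac{\sum_{|B|=l}\lambda_u(B)}{\sum_B\lambda_u(B)}.$$
We say that *the exceedances have a limit* if the point process $\sum_{t\in\mathcal E_n}\delta_{t/n}$ converges in distribution for all levels normalized for exceedances.

**Corollary 3.1** *Assume (H1) and (H2).*

**i)** *$P(X_1\le u<X_2)\sim\sum_B\rho(B)\lambda_u(B)$, and normalized levels of both kinds exist.*

**ii)** *$\mathbf X$ has extremal index $\theta$ if and only if $\theta(u)\to\theta$, and upcrossings index $\eta$ if and only if $\eta(u)\to\eta$. The exceedances have a limit if and only if $\pi_u$ converges. That limit is compound Poisson with multiplicity distribution $\lim\pi_u$.*

**iii)** *Let $d$ be the largest diameter of the sets $T_s$. For normalized levels, $\Delta(\mathbf u)$ holds, and so does $\widetilde D^{(k)}(\mathbf u)$ for every $k\ge\max(2,d+1)$.*

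**Proof.** Couple $\mathcal E_n$ and $\mathcal P_n$ so that they agree with probability tending to one. By (3.1), their mean sizes differ by $o(1)$, and $E|\mathcal P_n|^2$ is bounded. Hence the event of disagreement contributes $o(1)$ to both mean sizes. Any nonnegative statistic bounded by the size of the set therefore has the same expectation for both sets, up to $o(1)$.

i) Apply this to the number of upcrossings, with $n=[1/\bar F(u)]$. We obtain the stated equivalence, and in particular $P(X_1\le u<X_2)$ is of exact order $\bar F(u)$. Both functions of $u$ are right continuous with left limits and tend to zero. Their jumps are at most $2P(X=u)=o(\bar F(u))$. Normalized levels therefore exist.

ii) By Theorem 3.1, the probability of no exceedance is $\exp(-n\sum_B\lambda_u(B))+o(1)$. It differs from the probability of no upcrossing by at most $\bar F(u)$. Along any subsequence on which $\pi_u\to\pi$ and $n\bar F(u)\to\tau$, the exceedances converge to a compound Poisson process with multiplicity distribution $\pi$. Every sequence of high levels has a subsequence that can be embedded in a normalized sequence of either kind. The equivalences follow.

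iii) The set $\mathcal P_n$ is $d$-dependent, so $\alpha_{n,d+1}\to0$. Take $l_n=d+1$ and let $k_n\to\infty$ slowly enough. Count the upcrossings that are followed by another at a distance between $k$ and $r_n$. In $\mathcal P_n$ such a pair comes from two different clusters, so the expected count is $O(nr_n\bar F(u_n)^2)=o(1)$. The expected count in $\mathcal E_n$ is then also $o(1)$, which gives $\widetilde D^{(k)}(\mathbf u)$. $\square$

**Remark 1** The exponent $p=2$ cannot be allowed. The Gaussian sequence with the convex correlations $\log2/\log(2+|h|)$ has a spectral density, so it is of the form (1.1) with square summable coefficients. By Mittal and Ylvisaker [16], its maximum has a limit law that is not of extreme value type. Hence $\Delta(\mathbf u)$ fails for some normalized levels.

## 4 Absence of clustering

Sharing an anchor restricts the other innovations severely.

**Lemma 4.1** *Let $s\in\mathcal G$, and suppose that $t$, $t'$ and $t-z$ belong to $T_s$, while $t'-z$ does not. Then, for all $u$,*
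$$P(X_t>u,\ X_{t'}>u,\ e_0^s\ge L,\ e_z^s\ge L)\le\omega(L)\bar F(u).$$

**Proof.** Note that $z\ne0$. Let $\beta=(c_{t'-z}/c_t)^+<1$, and choose $q>1$ with $q\beta<1$. Given $A>0$, choose $M$ with $qM>M+A$ and $M>q\beta(M+A)$. Take $L$ large enough for (2.1) to apply.

Where $a(e_z^s)\ge qa(e_0^s)$, raise $e_z^s$ by $M$ and lower $e_0^s$ by $M+A$. This does not decrease $X_t$. Elsewhere, raise $e_0^s$ by $M$ and lower $e_z^s$ by $M+A$. This does not decrease $X_{t'}$. By (2.3), the probability is at most $2e^{-A}\bar F(u)$. $\square$

Suppose that $B\subset T_s$ contains two times $t\ne t'$. Since $T_s$ is finite, a $z$ as in the lemma exists. On $\{\Gamma_u^s=B\}$, Lemma 2.3 gives $e_0^s\ge L'$ outside an event of probability $o(\bar F(u))$. The $E_i$, $i\in T_s$, enter $X$ symmetrically. Hence, for fixed $L\le L'$ and distinct $i,i'\in T_s$,
$$\lambda_u(B)\le P(X>u,\ E_i\ge L',\ E_{i'}<L)+(\omega(L)+o(1))\bar F(u).\tag{4.1}$$

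**Theorem 4.1** *Assume (H1) and (H2). Suppose that for each $s\in\mathcal G$ either $|T_s|=1$, or $s\varepsilon$ is bounded above, or the distribution $G_s$ of $s\varepsilon$ satisfies*
$$\bar G_s(x-b)=o\big(\overline{G_s*G_s}(x)\big),\quad x\to\infty,\quad\text{for every }b.\tag{4.2}$$
*Then $\theta=\eta=1$, and $\widetilde D^{(k)}(\mathbf u)$ holds at normalized levels for all $k\ge2$. At these levels, the total variation distance between $\mathcal E_n$ and the exceedance set of $n$ independent variables with distribution $F$ tends to zero.*

**Proof.** By Theorem 3.1 and the proof of Corollary 3.1, it suffices to show that $\lambda_u(B)=o(\bar F(u))$ when $B\subset T_s$ and $|B|\ge2$.

Fix $L$ and $\delta>0$, and let $b=Q_s(L)$, which lies below the endpoint of $G_s$. Under boundedness or (4.2), there is $x_0$ with $\overline{G_s*G_s}(x_0)>0$ and $\bar G_s(x-b)\le\delta\,\overline{G_s*G_s}(x)$ for $x\ge x_0$. Choose $L'\ge L$ with $e^{-L'}\le\delta\,\overline{G_s*G_s}(x_0)$. Then, for every $x$,
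$$P(Q_s(E_i)+Q_s(E_{i'})>x,\ E_i\ge L',\ E_{i'}<L)\le\delta\,\overline{G_s*G_s}(x).$$
Conditioning on the other innovations, we see that the probability in (4.1) is at most $\delta\bar F(u)$. Since $\delta$ and $L$ are arbitrary, the result follows. $\square$

## 5 The value of the indices

In this section and the next we add the following hypothesis.

**(H3)** $\mathcal G=\{+\}$, $\varepsilon$ is unbounded above, $\max_jc_j=1$, and $m=|T|\ge2$.

Thus the coefficients are nonnegative or $\varepsilon$ is bounded below. The value of the maximum is only a normalization. The Gumbel condition now implies rapid variation: $\bar G(x/\kappa)=o(\bar G(x))$ for $0<\kappa<1$. Let
$$\phi(t)=Ee^{t\varepsilon},\qquad\gamma=\sup\{t\ge0:\phi(t)<\infty\},\qquad\phi(\infty)=\infty.$$

For $j\in T$ put $W_j=X_j-\varepsilon_0$. These variables are independent of $\varepsilon_0$ and have a common law, that of $W$, say. When $\phi(\gamma)<\infty$, define
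$$V_j=e^{\gamma W_j}\ \ (j\in T),\qquad V_j=0\ \ (j\notin T),\qquad\mu=\sum_jEV_j.$$

**Theorem 5.1** *Assume (H1)–(H3). If $\phi(\gamma)=\infty$, then each of the two indices equals one whenever it exists. If $\phi(\gamma)<\infty$, then each of them, whenever it exists, is given by*
$$\theta=\frac{E\max_jV_j}{\sum_jEV_j},\qquad\eta=\frac{E\max_jV_j}{\sum_jE(V_j-V_{j-1})^+}.\tag{5.1}$$
*For $\gamma=0$ these values are $\theta=1/m$ and $\eta=1/\rho(T)$.*

The proof averages over the level, with weights of the kind used by Foss and Korshunov [8] for convolution tails. We need two lemmas. Let $R=\sum_{j\notin T}c_j\varepsilon_{-j}$.

**Lemma 5.1** *Let $\gamma<\infty$, and let $\zeta$ be exponential with rate $\gamma+1$ and independent of the innovations. There is $\kappa\in(0,1)$ such that, for all real $x$,*
$$P(R>\kappa x)\le\sum_{l\ge0}\frac{C^{l+1}}{l!}P(\zeta+\varepsilon_1+\dots+\varepsilon_l>x).$$
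*In particular, $\mu<\infty$ if $\phi(\gamma)<\infty$.*

**Proof.** Take $\kappa\in(0,1)$ above all $c_j$, $j\notin T$, and put $\xi_j=c_j\varepsilon_{-j}/\kappa$ for these $j$. Choose $b\ge1$ so that $\bar G(2x)\le\bar G(x)/4$ for $x\ge b$, and so that $\xi_j\le b$ whenever $c_j\le0$. Then
$$P(\xi_j>\max(x,b))\le Cc_j^2\,\bar G(x)\quad\text{for all real }x.$$
Since $\xi_j$ is centred, $E\exp((\gamma+1)\min(\xi_j,b))\le1+Cc_j^2$. So every subseries of $\sum_j\min(\xi_j,b)$ has tail at most $CP(\zeta>x)$.

The set $\{j:\xi_j>b\}$ is almost surely finite. Applying the two tail bounds to one independent summand at a time, we get, for each finite $\Lambda$,
$$P(R>\kappa x,\ \{j:\xi_j>b\}=\Lambda)\le C\prod_{j\in\Lambda}(Cc_j^2)\;P(\zeta+\varepsilon_1+\dots+\varepsilon_{|\Lambda|}>x).$$
It remains to sum over $\Lambda$. $\square$

When $\phi(\gamma)<\infty$, put
$$\lambda^*(B)=E\Big(\min_{j\in B}V_j-\max_{j\notin B}V_j\Big)^+.$$
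This is the expected length of the set of $x>0$ for which $\{j:V_j>x\}=B$. Hence
$$\sum_B\lambda^*(B)=E\max_jV_j,\quad\sum_B|B|\lambda^*(B)=\mu,\quad\sum_B\rho(B)\lambda^*(B)=\sum_jE(V_j-V_{j-1})^+.\tag{5.2}$$

**Lemma 5.2** *Let $\phi(\gamma)<\infty$. For measures $\sigma_n$ on $\mathbb R$, write $\langle f\rangle_n=\int f\,d\sigma_n$. Suppose that $0<\langle\bar G\rangle_n<\infty$ and that, for every $b$,*
$$\sigma_n((-\infty,b])=o(\langle\bar G\rangle_n),\qquad\frac{\langle\bar G(\cdot-b)\rangle_n}{\langle\bar G\rangle_n}\to e^{\gamma b},\qquad\limsup_n\frac{\langle\bar F\rangle_n}{\langle\bar G\rangle_n}\le\mu.\tag{5.3}$$
*Then $\langle\lambda_\cdot(B)\rangle_n/\langle\bar G\rangle_n\to\lambda^*(B)$ for every $B$.*

**Proof.** Condition on all innovations but $\varepsilon_0$. For $u$ above a bound that depends on them, an exceedance at a time in $T$ forces $0$ to be its anchor. The conditional probability of $\Gamma_u^+=B$ is then at least
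$$\bar G\big(u-\min_BW_j\big)-\bar G\big(u-\max_{T\setminus B}W_j\big),$$
where the second term is absent if $B=T$. The first two conditions in (5.3) and Fatou's lemma give
$$\liminf_n\langle\lambda_\cdot(B)\rangle_n/\langle\bar G\rangle_n\ge\lambda^*(B).$$
By (3.1), (5.2) and the third condition, these lower bounds, weighted by $|B|$, already exhaust the upper limit of the total. So each of them is a limit. $\square$

**Proof of Theorem 5.1.** Suppose first that $\phi(\gamma)=\infty$, so that $\gamma>0$. Let $t_n\uparrow\gamma$ with $0<t_n<\gamma$, and take $\sigma_n(du)=t_ne^{t_nu}du$. Then $\langle\bar F\rangle_n=Ee^{t_nX}$. This is finite, because $\phi(t_nc_j)=1+O(c_j^2)$ for fixed $n$, and it is at least $\phi(t_n)$ by Jensen's inequality.

For every $b$ we have $e^{t_nb}/\phi(t_n)\to0$. Hence $\sigma_n((-\infty,b])=o(\langle\bar F\rangle_n)$ and, for $i'\in T$,
$$\frac{\langle P(X>\cdot\,,E_{i'}<L)\rangle_n}{\langle\bar F\rangle_n}\le\frac{e^{t_nQ(L)}}{\phi(t_n)}\to0.$$
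By (4.1), $\langle\lambda_\cdot(B)\rangle_n=o(\langle\bar F\rangle_n)$ whenever $|B|\ge2$.

The denominators of $\theta(u)$ and $\eta(u)$ are of exact order $\bar F(u)$, and levels below any fixed bound carry negligible weight. So, if either ratio converges, its limit is also the limit of the ratio of the averages. That limit is one.

Suppose now that $\phi(\gamma)<\infty$. The law proportional to $e^{\gamma x}G(dx)$ has no positive exponential moment. By [9, Theorem 2.9], for such a law there is a nondecreasing concave $h\ge0$ on $[0,\infty)$, with $h(x)=o(x)$, such that $e^{h(x^+)}$ is integrable and $x^+e^{h(x^+)}$ is not. Put
$$v(x)=e^{\gamma x+h(x^+)},\qquad\psi_n(x)=\min(x^+,n)\,v(x),\qquad\sigma_n=d\psi_n.$$
Then $\langle\bar G\rangle_n=E\psi_n(\varepsilon)$ is finite and tends to infinity, while $\psi_n(b)$ stays bounded for fixed $b$. Also $\psi_n(x+b)/\psi_n(x)\to e^{\gamma b}$ as $x\to\infty$, uniformly in $n$. This gives the first two conditions in (5.3).

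For the third, subadditivity gives
$$v(x+y)\le v(x)v(y),\qquad\psi_n\Big(\sum_ix_i\Big)\le\sum_i\psi_n(x_i)\prod_{j\ne i}v(x_j).$$
Integrating the bound of Lemma 5.1 and using rapid variation, we obtain
$$E\psi_n(R)\le C(1+E\psi_n(\kappa\varepsilon))=C(1+\langle\bar G(\cdot/\kappa)\rangle_n)=o(\langle\bar G\rangle_n).$$
In particular $Ev(R)\le v(1)+E\psi_1(R)<\infty$, so $Ev(W)<\infty$. The function $r(x)=Ev(x+W)/v(x)$ is therefore bounded, and tends to $Ee^{\gamma W}=\mu/m$ by dominated convergence. Splitting $\min(X^+,n)$ among the $m$ terms in $T$ and $R$, we get
$$\langle\bar F\rangle_n=E\psi_n(X)\le mE[\psi_n(\varepsilon)r(\varepsilon)]+(Ev(\varepsilon))^mE\psi_n(R)=(\mu+o(1))\langle\bar G\rangle_n.$$

Thus Lemma 5.2 applies. As before, a limit of $\theta(u)$ or of $\eta(u)$ is the limit of the ratio of the averages, and (5.2) gives (5.1). $\square$

**Remark 2** When $\phi(\gamma)<\infty$, the same averaging shows that if $\lambda_u(T)/\bar F(u)$ converges, then its limit is $\lambda^*(T)/\mu>0$.

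## 6 Existence of the indices

Recall that $G$ is convolution equivalent, written $G\in\mathcal S(\gamma)$, if
$$\frac{\bar G(x-b)}{\bar G(x)}\to e^{\gamma b}\quad\text{for all }b,\qquad\frac{\overline{G*G}(x)}{\bar G(x)}\to2\phi(\gamma)<\infty.\tag{6.1}$$
The class $\mathcal S(0)$ consists of the subexponential distributions. We use the following closure property [4, 17]. If $G\in\mathcal S(\gamma)$, and $Z_1,Z_2$ are independent with $P(Z_i>x)/\bar G(x)\to k_i\in[0,\infty)$, then
$$P(Z_1+Z_2>x)/\bar G(x)\to k_1Ee^{\gamma Z_2}+k_2Ee^{\gamma Z_1}.\tag{6.2}$$

For any $G$ in the Gumbel domain there is $f>0$ such that $\bar G(x+zf(x))/\bar G(x)\to e^{-z}$ locally uniformly in $z$ [10]. So every sequence $x\to\infty$ has a subsequence along which $1/f(x)\to g\in[0,\infty]$ and
$$\bar G(x-b)/\bar G(x)\to e^{gb},\qquad b\ne0.\tag{6.3}$$
If $\bar G(x+1)/\bar G(x)$ converges, then $g$ does not depend on the subsequence. It equals $\gamma$, since then $-x^{-1}\log\bar G(x)\to g$.

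Part i) of the next theorem is the limit found by Davis and Resnick [6], here under (H1). Part ii) is the converse.

**Theorem 6.1** *Assume (H1)–(H3) and $\phi(\gamma)<\infty$.*

**i)** *If $G\in\mathcal S(\gamma)$, then $\lambda_u(B)/\bar G(u)\to\lambda^*(B)$ for every $B$. Hence the exceedances have a limit, both indices exist and are given by (5.1), and $\theta<1$.*

**ii)** *Suppose that $\gamma=0$, or that $\bar G(x+1)/\bar G(x)$ converges. If the exceedances have a limit, then $G\in\mathcal S(\gamma)$.*

**Proof.** i) On the whole line, $P(\zeta>x)\le C\bar G(x)$ and $\overline{G*G}(x)\le C\bar G(x)$. By induction,
$$P(\zeta+\varepsilon_1+\dots+\varepsilon_l>x)\le C^{l+1}\bar G(x).$$
Lemma 5.1 gives $P(R>x)=O(\bar G(x/\kappa))=o(\bar G(x))$, and (6.2) then gives $\bar F\sim\mu\bar G$. Apply Lemma 5.2 to unit masses at arbitrary levels $u_n\to\infty$. Finally, $\theta<1$ because $\lambda^*(T)>0$ and $m\ge2$.

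ii) By Corollary 3.1, $\lambda_u(T)/\bar F(u)=\theta(u)\pi_u(m)$ converges. By Remark 2,
$$\lambda_u(T)/\bar F(u)\to\lambda^*(T)/\mu>0.\tag{6.4}$$

We first show that a cluster of full size contains only one large innovation. Let $W_*=\min_TW_j$. We claim that for every $\delta>0$ there is $b>0$ such that, for large $u$,
$$P(\Gamma_u^+=T,\ W_*>b)\le\delta\bar F(u).\tag{6.5}$$

Fix $t\in T$. For each nonzero $z\in t-T$ there is $t'\in T$ with $t'-z\notin T$. By Lemmas 2.3 and 4.1, on $\{\Gamma_u^+=T\}$ all these $z$ satisfy $e_z^+<L$, outside an event of probability $(\omega(L)+o(1))\bar F(u)$.

Fix one such $z$, and let $R'=\sum_{j\notin T}c_j\varepsilon_{t-j}$. In the linear form $\varepsilon_z+R'$, the largest coefficient belongs to $\varepsilon_z$ alone. Lemma 2.3, applied to this form, shows that
$$P(\varepsilon_z+R'>x,\ e_z^+<L,\ R'>b')\le\tfrac\delta2P(\varepsilon_z+R'>x)$$
for all $x$ above some $x_0$, whatever $b'$ is. For large $b'$ it also holds for all $x\le x_0$. Conditioning on the other innovations, we obtain $P(X_t>u,e_z^+<L,R'>b')\le\frac\delta2\bar F(u)$. Outside these exceptional events, $W_t\le(m-1)Q(L)+b'$. This proves (6.5), and hence
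$$\lambda_u(T)\le E[\bar G(u-W_*);\,W_*\le b]+\delta\bar F(u).\tag{6.6}$$

Taking $\delta$ small, (6.4) and (6.6) give $\bar F(u)\le C\bar G(u-b)$ for large $u$. On the other hand $\bar F(u)\ge P(W>b+1)\bar G(u-b-1)$, and $W$ is unbounded above because $m\ge2$. It follows that $\bar G(x-1)=O(\bar G(x))$, and then that $\bar F=O(\bar G)$.

Since $\bar F(u)=E\bar G(u-W)$, Fatou's lemma shows that every $g$ in (6.3) is finite and satisfies $Ee^{gW}<\infty$. As $W$ has a copy of $\varepsilon$ as an independent summand, $g\le\gamma$. If $\gamma=0$, this forces $g=0$. So the first condition in (6.1) holds under either hypothesis.

By bounded convergence, the expectation in (6.6) is now at most $(\lambda^*(T)+o(1))\bar G(u)$. Using (6.4) and letting $\delta\to0$, we find
$$\limsup_{u\to\infty}\bar F(u)/\bar G(u)\le\mu.\tag{6.7}$$

For $i\in T$ and $b>0$, consider the event
$$\{X>u,\ R\le b,\ \varepsilon_{-j}\le b\text{ for all }j\in T\setminus\{i\}\}.$$
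These $m$ events are disjoint for large $u$. Their total probability, divided by $\bar G(u)$, converges to a limit that increases to $\mu$ as $b\to\infty$. None of them allows two of the $\varepsilon_{-j}$, $j\in T$, to exceed $b$. So (6.7) gives, for distinct $i,i'\in T$,
$$\lim_{b\to\infty}\limsup_{u\to\infty}P(X>u,\ \varepsilon_{-i}>b,\ \varepsilon_{-i'}>b)/\bar G(u)=0.$$
By Lemma 2.2 i), the same is true with $\varepsilon_{-i}+\varepsilon_{-i'}$ in place of $X$. Finally,
$$P(\varepsilon_1+\varepsilon_2>u,\ \varepsilon_2\le b)/\bar G(u)\to E[e^{\gamma\varepsilon};\varepsilon\le b].$$
Adding this term, its symmetric counterpart and the preceding one, and letting $b\to\infty$, we obtain the second condition in (6.1). $\square$

**Corollary 6.1** *Assume (H1)–(H3), and suppose that $\varepsilon$ has no positive exponential moment. Then $\mathbf X$ has an extremal index if and only if $G$ is subexponential. In that case $\theta=1/m$ and $\eta=1/\rho(T)$. If $T$ contains no two consecutive integers, the same criterion decides the existence of the upcrossings index.*

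**Proof.** If $\theta$ exists, it equals $1/m$ by Theorem 5.1. Clusters have at most $m$ points, so $\pi_u(m)\to1$ and the exceedances have a limit. The equivalence and the values now follow from Theorem 6.1. If $T$ contains no consecutive integers, then $\rho(B)=|B|$ and $\eta(u)=\theta(u)$. $\square$

**Corollary 6.2** *Assume (H1)–(H3), and suppose that $\bar G(x+1)/\bar G(x)$ has a limit in $[0,1]$. Then exactly one of the following holds.*

**i)** *$\phi(\gamma)=\infty$. The exceedances have a Poisson limit, and $\theta=\eta=1$.*

**ii)** *$G\in\mathcal S(\gamma)$. The exceedances have a limit with clusters, and the indices are given by (5.1).*

**iii)** *$\phi(\gamma)<\infty$ and $G\notin\mathcal S(\gamma)$. The exceedances have no limit.*

**Proof.** If $\phi(\gamma)=\infty$, then (6.3) and Fatou's lemma give $E\bar G(x-\varepsilon)/\bar G(x-b)\to\infty$ for every $b$. This is (4.2), so Theorem 4.1 applies. The other two cases follow from Theorem 6.1. $\square$

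## 7 Some examples

### 7.1 ARMA and fractional processes

The coefficients of stationary ARMA filters, and of fractional ARIMA filters with memory parameter below $1/2$, are $p$-summable for some $p<2$. Suppose that the innovations are centred, with both tails in the Gumbel domain. If neither the largest positive nor the most negative coefficient is repeated, then $\theta=\eta=1$ and $\widetilde D^{(3)}(\mathbf u)$ holds.

This covers $X_t=-X_{t-1}/r+\varepsilon_t$ for $r>1$. With the discrete uniform innovations of Chernick *et al.* [3], the same recursion has $\theta=\eta=1-1/r^2$ for integer $r\ge2$; see [19]. So (H2) cannot simply be dropped.

### 7.2 A linear version of the ARMAX process

Let $X_t=\varepsilon_t+\varepsilon_{t-2}+\varepsilon_{t-3}$, so that $T=\{0,2,3\}$ and $\rho(T)=2$. With centred lognormal innovations, $\theta=1/3$ and $\eta=1/2$. These are the indices of the moving maximum simulated in [19]. With normal or centred exponential innovations, both indices equal one by Corollary 6.2.

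### 7.3 A moving average with neither index

Let $\varepsilon$ be centred and bounded below, with
$$\bar G(x)=e^{-H(x)},\qquad H(x)=x^{1+\frac12\sin\log\log x},$$
for large $x$. The ratio $xH'(x)/H(x)$ stays between $1-2^{-1/2}$ and $1+2^{-1/2}$, and $H''/(H')^2=O(1/H)\to0$. So $G$ satisfies the von Mises condition for the Gumbel domain. It has no positive exponential moment, because $H(x)=\sqrt x$ along a sequence. It is not subexponential, because $\bar G(x+1)/\bar G(x)\to0$ along another.

By Theorem 4.1, $X_t=\varepsilon_t+c\,\varepsilon_{t-2}$ has $\theta=\eta=1$ for every $c\ge0$ other than $1$. For $c=1$ it still satisfies $\Delta(\mathbf u)$ and $\widetilde D^{(3)}(\mathbf u)$, by Corollary 3.1. Yet by Corollary 6.1 it has neither an extremal index nor an upcrossings index.

## 8 Conclusions

Under (H1) and (H2), high upcrossings of a linear process can cluster only if an extreme coefficient is exactly repeated. The dependence conditions used in runs estimation always hold for some run length, which can be read from the filter. Under (H3) as well, each index has a single possible value. For innovations without exponential moments, or with a convergent tail ratio, a limit with clusters exists precisely in the convolution equivalent case.

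Two questions remain open. The first is whether Theorem 6.1 ii) holds for $\gamma>0$ without the convergence of $\bar G(x+1)/\bar G(x)$. The second concerns repeated extreme coefficients in filters of both signs, when both tails are unbounded. Theorems 3.1 and 4.1 apply there, but the classification of Sections 5 and 6 has not been proved.
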